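# A Prophet Inequality for Optimal Control with a Random Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control process with a random stopping time ends when its accumulated intensity reaches an unobserved exponential threshold. This paper asks how much a controller can gain by knowing the threshold in advance. Suppose that the dynamics is linear, the intensity is affine, the control set is compact and convex, and the cost is the discounted time until stopping. We show that the uninformed optimal cost is at most 1.83479… times the informed one, whatever the dimension, the initial state, and the discount rate. A model of research with several lead times shows that this constant is the best possible. For nonlinear problems with nonnegative running cost, no terminal cost, and a bounded value function, no universal constant exists at a fixed initial state, but the suprema of the two value functions differ by a factor of at most 2, which is also sharp.

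**Key Words.** Stochastic control, random stopping time, value of information, prophet inequalities, linear systems.

## 1. Introduction

This paper measures the cost of uncertainty in the control problem of Boukas, Haurie, and Michel (Ref. 1), where a deterministic system is stopped with an intensity depending on the state and the control. Those authors take the accumulated intensity as an additional state and derive a minimum principle. All the randomness in their model can be represented by one number, the level of this additional state at which the process stops. In research management, this number is the unknown difficulty of the project [see Kamien and Schwartz (Ref. 2)]. We ask what it would be worth to know it.

Comparisons with a clairvoyant are called prophet inequalities in optimal stopping; Hill and Kertz (Ref. 3) survey them, beginning with the factor 2 of Krengel, Sucheston, and Garling. Alijani et al. (Ref. 4) allow a random horizon, but its law is not controlled. Merlis, Baudry, and Perchet (Ref. 5) study advance knowledge of rewards in Markov decision processes, where the worst ratio grows with the size of the problem. Clairvoyant values also serve as bounds in stochastic dynamic programming (Ref. 6). To our knowledge, no universal ratio has been given for a controlled stopping intensity.

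Section 3 treats nonlinear systems by a short argument, similar to those used for restart strategies (Ref. 7). The main result concerns linear systems with affine intensity and a time cost. Sections 4–6 construct one open-loop control which is within a factor 1.83479… of the clairvoyant, for all initial states and discount rates. The control is built from two uniform random variables whose ratio has a prescribed law. For their existence, we borrow the two-point decomposition of a centered law [see Pinelis (Ref. 8)] and the use of two-valued sums of uniform variables [see Mao, Wang, and Wang (Ref. 9)]. Section 7 proves that the constant cannot be lowered.

## 2. Optimal Control with a Known Threshold

The state and the accumulated intensity obey
$$\dot x=f(x,u),\qquad \dot z=q(x,u),\qquad z(0)=0, \tag{1}$$
where $u(t)$ belongs to a compact set $U$. We assume that each measurable control and each initial state in a set $X\subset\mathbb R^p$ determine a unique trajectory, which remains in $X$. The intensity $q$, the running cost $L$, and the terminal cost $\Phi$ are continuous and nonnegative for $x\in X$, $u\in U$. The discount rate is $\rho\ge0$.

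Let $\xi$ be exponential with mean 1, and let $T=\inf\{t:z(t)\ge\xi\}$. For a control chosen without knowledge of $\xi$, one has $\Pr(T>t)=e^{-z(t)}$, as in Ref. 1. The cost is
$$\mathbb E\left[\int_0^Te^{-\rho t}L(x,u)\,dt+e^{-\rho T}\Phi(x(T))1_{\{T<\infty\}}\right]. \tag{2}$$
For the initial state $x$, let $V(x)$ be the infimum of (2) over controls $u(t)$. Let $P(x)$, the *prophet's value*, be the infimum over jointly measurable controls $u(t,\xi)$. Clearly, $P\le V$.

## 3. Dynamic Programming Bound

**Theorem 3.1.** Suppose that $\Phi\le\bar\Phi$ and $V\le\bar V$ on $X$, where $\bar\Phi<\bar V<\infty$. Then,
$$P(x)\ge\frac{(V(x)-\bar\Phi)_+^2}{2(\bar V-\bar\Phi)}. \tag{3}$$
In particular, if $\Phi=0$ and $V$ is bounded, then $\sup V\le2\sup P$. In this class of problems, the factor 2 is sharp, and $V(x)/P(x)$ has no universal bound.

**Proof.** Fix a value of $\xi$ and a control. They determine a time $T$ and a discounted running cost $c$. An uninformed controller can follow this control up to that fixed time and then continue almost optimally. Hence,
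$$V(x)\le c+(1-e^{-\xi})\bar\Phi+e^{-\xi}\bar V,$$
and this remains true if $T=\infty$. Thus, $c\ge[V(x)-\bar\Phi-e^{-\xi}(\bar V-\bar\Phi)]_+$. Since $e^{-\xi}$ is uniform, integration gives (3).

For the last assertions, take $X=(0,1]$, $U=[0,1]$, $L=1$, $\Phi=0$, $\rho=0$, and, for $n\ge2$,
$$f=nu(1-x)-(1-u)\frac{nx}{1+nx},\qquad q=\frac{1+f}{x}.$$
Every control satisfies $(d/dt)(e^{-z}x)=-e^{-z}$. So $e^{-z}$ is integrable and tends to 0, and $V(x)=x$.

The prophet can use $u=0$ until $x(t)\le(1-1/n)e^{-\xi}$, and then $u=1$ until $x(t)=1-1/n$. Since $q\ge\dot x/x$, the second phase adds at least $\xi$ to $z$. The two phases last at most
$$[x-(1-1/n)e^{-\xi}]_++(\xi+\log 2n)/n.$$
Together with (3), this gives $P(x)\to x^2/2$ uniformly as $n\to\infty$. □

## 4. Reformulation of the Linear Problem as a Scheduling Problem

The following assumption holds in the rest of the paper.

**Assumption A1.** The set $U$ is compact and convex, $L=1$, $\Phi=0$, and
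$$f(x,u)=f_0+Ax+Bu,\qquad q(x,u)=q_0+q_1x+q_2u.$$

Define the yield of an action $u$ after a delay $\delta\ge0$ by
$$K(\delta,u)=q_2u-\min_{w\in U}q_2w+\int_0^\delta\Big[q_1e^{As}Bu-\min_{w\in U}q_1e^{As}Bw\Big]ds.$$
This function is continuous, nonnegative, nondecreasing in $\delta$, and affine in $u$. By variation of constants,
$$z(t)=z_0(t)+y(t),\qquad y(t)=\int_0^tK(t-s,u(s))\,ds, \tag{4}$$
where $\dot z_0(t)\ge0$ is the least intensity attainable at time $t$. Only $z_0$ depends on the initial state.

Let $K(\delta)=\max_uK(\delta,u)$, let $w(\delta)$ be a Borel maximizer, and put
$$\Gamma(t)=\int_0^tK(\delta)\,d\delta,\qquad \omega(t)=e^{-\rho t-z_0(t)}.$$
The largest possible value of $y(t)$ is $\Gamma(t)$, attained by $u(s)=w(t-s)$. The prophet aims at the first $t$ with $z_0(t)+\Gamma(t)\ge\xi$. Therefore,
$$V(x)=\inf_{u(\cdot)}\int_0^\infty\omega\, e^{-y}\,dt,\qquad P(x)=\int_0^\infty\omega\, e^{-\Gamma}\,dt. \tag{5}$$

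**Remark 4.1.** By (5), the question is how well one control can compete with controls optimized separately for each deadline.

If $K\equiv0$, all controls have cost $P(x)$, so we exclude this case. Put $T_*=\inf\{t:\Gamma(t)\ge\xi\}$, so that $\Pr(T_*>t)=e^{-\Gamma(t)}$. For a constant $k>0$, to be fixed in Section 5, define
$$g(r)=\min_{\delta\ge0}\Big[\delta+\frac r{K(\delta)}\Big]\quad(r>0),\qquad G(b)=\frac1b\int_k^bg(r)\,dr\quad(b\ge k). \tag{6}$$
The function $g$ is positive, increasing, and concave. Where it is differentiable, the minimizer $\delta(r)$ satisfies
$$g'(r)=1/K(\delta(r)),\qquad \delta(r)=g(r)-rg'(r).$$

**Lemma 4.1.** Almost surely, $T_*\ge G(k+\xi)$.

**Proof.** Put $b=k+\xi$ and $\lambda=K(T_*)/b>0$. For $0<r\le b$, let $\delta_r$ be the least delay with $K(\delta_r)\ge\lambda r$. Then, $g(r)\le\delta_r+1/\lambda$, and
$$\int_0^b\delta_r\,dr=\int_0^{T_*}[b-K(\delta)/\lambda]\,d\delta=bT_*-\xi/\lambda.$$
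Hence, $\int_k^bg\le bT_*$. □

**Lemma 4.2.** Let $Y,Y'$ be uniform on $(0,1)$, with a ratio $R=Y/Y'\ge k$ that has a density and a finite mean. Put
$$s(v)=\mathbb E[g'(R)/Y';\,Y>v],\qquad \Theta=g(R)-Rg'(R)+s(Y). \tag{7}$$
Then, some control satisfies $e^{-y(t)}\le\Pr(\Theta>t)$ for all $t\ge0$. Moreover,
$$\mathbb E[\Theta;\,Y<v]=\mathbb E[g(R);\,Y<v]+v\,s(v),\qquad 0<v\le1. \tag{8}$$

**Proof.** The function $s$ is finite, since $s(v)\le\mathbb Eg(R)/v$. It is continuous and strictly decreasing, with $s(1)=0$. Let $Q$ be the measure with density $g'(R)/Y'$ with respect to $\Pr$. By (7), the image of $Q$ under $s(Y)$ is Lebesgue measure on $[0,s(0+))$.

For $\sigma$ in this interval, let $u(\sigma)$ be the conditional $Q$-mean of $w(\delta(R))$ given $s(Y)=\sigma$. It belongs to $U$ by convexity. At any later time, choose $u$ arbitrarily. Since $\Theta=s(Y)+\delta(R)$, the properties of $K(\delta,u)$ give
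$$y(t)\ge\int_{\{\Theta\le t\}}K(\delta(R))\,dQ=\mathbb E[1/Y';\,\Theta\le t].$$
Because $Y'$ is uniform, every event $F$ satisfies
$$\mathbb E[1/Y';\,F]\ge-\log(1-\Pr(F)). \tag{9}$$
This proves the first assertion. By Fubini's theorem, $\mathbb E[s(Y);Y<v]=\mathbb E[g'(R)\min(Y,v)/Y']$, which gives (8). □

Each sample point thus acts as a small task, started at time $s(Y)$ and credited at time $\Theta$. It remains to choose the joint law of $(Y,Y')$.

## 5. Choice of the Coupling

Let $E_n(r)=\int_1^\infty e^{-rt}t^{-n}dt$. Recall that $E_n'=-E_{n-1}$, that $E_2(r)=e^{-r}-rE_1(r)$, and that $E_n$ is log-convex. We take for $k$ the root in $(0,1)$ of
$$\int_k^\infty E_1(r)\log r\,dr=E_1(k)-(1-\log k)E_2(k)=0. \tag{10}$$
The root is unique, since the integral increases with $k$ on $(0,1)$. One finds $k=0.48340\ldots$. Define $\ell=-\log k$ and
$$C=\frac1{e^kE_2(k)}=\frac{1+\ell}{e^kE_1(k)}=1.83479\ldots. \tag{11}$$

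On $[k,\infty)$, consider the probability density $\varphi=E_1/E_2(k)$ and its tail $\pi=E_2/E_2(k)$. The difference $\varphi-\pi$ is positive and decreasing; in particular, $\pi(r)\le e^{k-r}$. The numerical estimates below use these values, rounded to four decimals:
$$\varphi(k)=1+\ell=1.7269,\qquad\varphi(1)=0.6527,\qquad\varphi(1.6)=0.2568,$$
$$\pi(0.62)=0.7952,\quad\pi(1)=0.4418,\quad\pi(2)=0.1117,\quad\pi(3.6998)=0.0136,$$
$$k+\int_k^1\pi=0.8327,\qquad k+\int_k^2\pi=1.0694.$$

**Lemma 5.1.** There exist $Y,Y'$, uniform on $(0,1)$, whose ratio $Y/Y'$ has density $\varphi$.

**Proof.** The logarithm of the ratio must have density $\nu(t)=e^t\varphi(e^t)$ on $[-\ell,\infty)$. By (10), this density has mean 0. It is decreasing, because $(rE_1)'=E_1-e^{-r}$ and $e^rE_1(r)\le e^kE_1(k)<1$.

For $0<\alpha<\ell$, define $\beta=\beta(\alpha)$ by
$$\int_0^\alpha t\,\nu(-t)\,dt=\int_0^\beta t\,\nu(t)\,dt.$$
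This is a smooth increasing bijection onto $(0,\infty)$. Since
$$(\beta/\alpha)^2=\int_0^1t\,\nu(-\alpha t)\,dt\Big/\int_0^1t\,\nu(\beta t)\,dt,$$
the ratio $\beta/\alpha$ is at least 1 and increasing. Introduce the measure
$$dm=\nu(-\alpha)\,d\alpha/\beta=\nu(\beta)\,d\beta/\alpha.$$
Draw $(\alpha,W)$ with law $dm\,dW$ on $\{0<W<\alpha+\beta\}$; the total mass is $\int\nu=1$. Put $W'=W+\beta$ if $W<\alpha$, and $W'=W-\alpha$ otherwise. Then, $W'-W$ has density $\nu$. The map $W\mapsto W'$ rotates the interval $(0,\alpha+\beta)$, so $W$ and $W'$ have the same density $N(t)=m\{\alpha+\beta>t\}$.

We claim that $e^tN(t)$ decreases. At $t=\alpha+\beta$,
$$-N/N'=\beta N/\nu(-\alpha)+\alpha N/\nu(\beta). \tag{12}$$
The first expression for $dm$ and the monotonicity of $\beta/\alpha$ give
$$\alpha N\le\beta N\le\nu(-\ell)\,\alpha\log(\ell/\alpha)\le k\varphi(k)\ell/e<0.224.$$
The second expression gives $\alpha N\le\pi(e^\beta)\le e^{-\beta}\nu(\beta)$. So the first term in (12) is at most $0.224/\varphi(1)<0.35$. The second is at most $0.224/[1.6\varphi(1.6)]<0.55$ if $e^\beta\le1.6$, and at most $0.625$ otherwise. Their sum is less than 1, which proves the claim.

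It follows that
$$\psi(\lambda)=\lambda\int_0^\infty e^{-\lambda t}e^tN(t)\,dt,\qquad\lambda>0,$$
is positive and has a completely monotone derivative. The reciprocal of such a function is the Laplace transform of a positive measure on $[0,\infty)$ (Ref. 10, Section XIII.4). Since $\psi(1)=1$, there is a random variable $Z\ge0$ with $\mathbb Ee^{-\lambda Z}=1/\psi(1+\lambda)$. Take it independent of $(W,W')$.

Since $\mathbb Ee^{-\lambda W}=\psi(1+\lambda)/(1+\lambda)$, both $Z+W$ and $Z+W'$ are exponential with mean 1. Take $Y=e^{-Z-W}$ and $Y'=e^{-Z-W'}$. □

We use this pair from now on. Equation (8) at $v=1$ and Fubini's theorem give
$$\mathbb E\Theta=\mathbb Eg(R)=Ce^k\int_k^\infty g(r)E_1(r)\,dr=C\,\mathbb EG(k+\xi). \tag{13}$$

## 6. Prophet Inequality

Equation (13) and Lemmas 4.1–4.2 already show that $V\le CP$ when $\omega\equiv1$. To cover all initial states and discount rates, we also need to compare tails.

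**Lemma 6.1.** For every $\tau\ge0$,
$$\mathbb E(\Theta-\tau)_+\ge J(\tau):=C\,\mathbb E(G(k+\xi)-\tau)_+.$$

**Proof.** *Step 1: Reduction.* For $b\ge k$, write
$$v=Ce^{k-b},\qquad H(v)=C\,\mathbb E[G(k+\xi);\,k+\xi>b].$$
Since $G$ increases, every $\tau$ satisfies
$$H(v)\le v\tau+J(\tau),\quad\text{with equality if }\tau=G(b). \tag{14}$$
In proving the lemma, we may assume that $\tau=G(b)$ for some $b$, since otherwise $J(\tau)=0$. If $v\ge1$, then (13) gives $\mathbb E\Theta-\tau\ge H(v)-v\tau=J(\tau)$.

If $v<1$, it suffices to find a random variable $\chi\in[0,1]$ with $\mathbb E\chi=v$ and
$$\mathbb E[\Theta\chi]\ge H(v). \tag{15}$$
For $v\le1/5$, take $\chi=1_{\{Y<v\}}$. For $v>1/5$, take the convex combination of $1$ and $1_{\{Y<1/5\}}$ that has mean $v$.

For fixed $v$, both sides of (15) are linear in $g$, through the formulas for $G$ and $\Theta$. On $[k,\infty)$, the function $g$ is a positive mixture of the functions $\min(r,a)$, $k\le a\le\infty$. So we may take $g(r)=\min(r,a)$ with $a$ finite, the case $a=\infty$ following by a limit. Identity (8) remains valid, and $G$ is increasing and concave. With $c_a=(a^2+k^2)/2$, direct integration gives
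$$G(b)=a-c_a/b,\qquad J(G(b))=c_a\pi(b)/b,\qquad a\le b, \tag{16}$$
$$\partial_aG(b)=0,\qquad\partial_a[J(G(b))]=\pi(a),\qquad a\ge b. \tag{17}$$

Given $Y<v$, the density of $R$ is at most $\varphi(k)/v$. So $R$ then stochastically dominates a uniform variable on $[k,k+v/\varphi(k)]$. Since $0.289<1/(2\varphi(k))<0.29$, relations (8) and (9) give
$$\mathbb E[\Theta\mid Y<v]\ge\min\{a-0.29v,\ k+0.289v\}+\log^+\frac1{v+\pi(a)}. \tag{18}$$

We also use an interpolation bound: a function with second derivative at most $\kappa\ge0$, on an interval of length $l$, is at least its smaller endpoint value minus $\kappa l^2/8$.

*Step 2: The case $v\le1/5$.* Put $h=b+1$. Then, $v=Ce^{k+1-h}$ and $h\ge h_0=k+1+\log(5C)\approx3.6998$. Given $k+\xi>b$, the mean of $k+\xi$ is $h$, so Jensen's inequality gives $H(v)\le vG(h)$. It therefore suffices to show that the right side of (18) is at least $G(h)$. That side is nondecreasing in $a$, so by (17) we may assume that $a\le h$.

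Since $vh\le0.74$, we have $0.29v\le k^2/h\le c_a/h$. This deals with the first term of the minimum in (18). For the second, we must prove that $D+0.289v\ge0$, where
$$D(a,h)=k+\log^+\frac1{v+\pi(a)}-a+\frac{c_a}h.$$

Suppose that $a\le1$, and define $r_v$ by $\pi(r_v)=1-v$. The convexity of $\pi$ and the value of $\pi(0.62)$ give $r_v-k\le0.668v$. As a function of $a$, $D$ decreases on $[k,r_v]$. It increases on $[r_v,1]$, where $\varphi-\pi>0.21>v$. Evaluating at $r_v$ and using $c_a\ge k^2+k(a-k)$, we obtain
$$h(D+0.289v)\ge k^2-v(0.379h-0.322)\ge0.233-0.217>0,$$
because the subtracted term is largest at $h=h_0$.

Suppose now that $a\ge1$. We show that $D\ge0$ for $h\ge h_1=\max(a,h_0)$. We have
$$h^2\,\partial_hD=\frac{h^2v}{v+\pi(a)}-c_a,$$
and the first term is log-concave in $h$. It exceeds $c_a$ at $h_1$. Indeed, if $a\le2$, it is larger than 4 there; if $a\ge2$, then $\pi(a)\le0.56v$ at $h_1$, so it is at least $0.64a^2$. Thus, $\partial_hD$ changes sign at most once, from positive to negative. As $h\to\infty$, $D$ tends to $k-a-\log\pi(a)\ge0$. Only $h=h_1$ remains to be checked.

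If $a\ge h_0$, the bound $\pi(a)\le e^{k-a}$ gives
$$D(a,a)\ge a/2-\log(1+Ce)>0.$$
On $[1,h_0]$, the function $D(\cdot,h_0)$ has second derivative at most $1/h_0$, because $\pi$ is log-convex. Its values at $1,2,h_0$ exceed $0.09,\ 0.22,\ 0.20$, respectively. The interpolation losses on $[1,2]$ and $[2,h_0]$ are less than $0.04$ and $0.10$. Hence, it is positive.

*Step 3: The case $1/5<v<1$.* By the inequality in (14), it suffices to find, for each $a$, one number $\tau'$ such that
$$\mathbb E\Theta-\tau'-J(\tau')\ge0, \tag{19}$$
$$\mathbb E[\Theta;\,Y<1/5]-\tau'/5-J(\tau')\ge0. \tag{20}$$
Here, $\mathbb E\Theta=k+\int_k^a\pi$.

For $a\le1$, take $\tau'=G(h_0-1)$. Then, (20) follows from Step 2 and the equality in (14). By (16) and $\pi(h_0-1)\le\pi(2)$, the left side of (19) is at least
$$k+\int_k^a\pi-a+0.32c_a.$$
This function is concave on $[k,1]$ and positive at both endpoints.

For $a\ge1$, take $\tau'=G(2)$. On $[1,2]$, the derivative in $a$ of the left side of (19) is $\pi(a)-1+a(1-\pi(2))/2$. This derivative is convex, negative at 1, and zero at 2. For $a\ge2$, the left side is constant, by (17). Its minimum is therefore its value at 2, which exceeds $0.009$.

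By (18), the left side of (20) is at least
$$M(a)=\tfrac15\big[0.541-\log(\tfrac15+\pi(a))-G(2)\big]-J(G(2)).$$
We have $M(1)>0.024$, $M(2)>0.034$, and $M''\le0.1$ on $[1,2]$. So $M>0$ on that interval. For $a\ge2$,
$$M'=\frac{\varphi}{1+5\pi}-\pi\ge-5\pi\varphi,$$
whence $M(a)\ge M(2)-\tfrac52\pi(2)^2>0.034-0.032>0$. □

The main result now follows.

**Theorem 6.1.** Under Assumption A1, there is an open-loop control, independent of the initial state and of the discount rate, whose cost is at most $C\,P(x)$ for every $x\in X$ and every $\rho\ge0$. In particular,
$$P(x)\le V(x)\le C\,P(x),\qquad C=1.83479\ldots.$$

**Proof.** Take the control given by Lemmas 4.2 and 5.1. It depends only on $U$ and $K(\cdot,\cdot)$. Subtracting the inequality of Lemma 6.1 from (13), and then applying Lemma 4.1, we get
$$\int_0^\tau e^{-y}dt\le\mathbb E\min(\Theta,\tau)\le C\,\mathbb E\min(G(k+\xi),\tau)\le C\int_0^\tau e^{-\Gamma}dt$$
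for $0\le\tau\le\infty$. The nonincreasing weight $\omega$ is a positive mixture of indicators of intervals $[0,\tau)$. The conclusion follows from (5). □

**Remark 6.1.** The same control works for any nonincreasing discount factor, including truncation at a finite horizon. Also, $P(x)$ is obtained from (5) by static linear optimization over $U$ and integration. The theorem thus locates $V(x)$ within a factor $C$ without solving a Hamilton–Jacobi–Bellman equation.

## 7. Extremal Steady States and Sharpness

The extremal steady states of Ref. 1 suggest where information is most valuable. Under Assumption A1, with $A$ stable, conditions (19)–(20) of that paper say that the steady control $\hat u$ maximizes
$$\{q_2+q_1[(\rho+\hat q)I-A]^{-1}B\}\,u, \tag{21}$$
where $\hat q$ is the steady intensity. Actions are ranked by the present value of their effect on the intensity, at the rate $\rho+\hat q$. We construct a system in which actions with very different lead times are tied in this ranking.

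Consider a firm which divides a unit research budget among $n^2$ programs and minimizes the expected time to a breakthrough. Thus, $\rho=0$ and $U=\{u\ge0:\sum_ju_j\le1\}$. Program $j$ has $n$ stages and mean lead time $\delta_j=j/n$. With $x_{j0}=u_j$, set
$$\dot x_{ji}=(n/\delta_j)(x_{j,i-1}-x_{ji}),\qquad 1\le i\le n, \tag{22}$$
$$q=\sum_j\gamma_jx_{jn},\qquad\gamma_j=k(1+\delta_j/n)^n. \tag{23}$$
The unit cube is invariant, and Assumption A1 holds. For $\hat q=1$, expression (21) equals $k\sum_ju_j$. So every full allocation with $\sum_j\gamma_j\hat u_j=1$ defines an extremal steady state.

**Theorem 7.1.** For the system (22)–(23), $V(0)/P(0)\to C$ as $n\to\infty$. Hence, the constant in Theorem 6.1 is the best possible.

**Proof.** Taking Laplace transforms in (22), we find that every control satisfies
$$\int_0^\infty e^{-t}z\,dt=\int_0^\infty e^{-t}q\,dt=k\int_0^\infty e^{-t}\sum_ju_j\,dt\le k.$$
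Let $\zeta(t)=(t-\ell)_+$. By convexity, and since $z\ge0$,
$$e^{-z}\ge e^{-\zeta}(1+\zeta-z)\ge e^{-\zeta}(1+\zeta)-e^{\ell-t}z.$$
Integration gives $V(0)\ge(\ell+2)-1=1+\ell$.

For the prophet, $z_0=0$ and $K(\delta)=\max_j\gamma_j\Pr(S_j\le\delta)$, where $S_j$ is an Erlang variable with mean $\delta_j$ and variance $\delta_j^2/n$. For $0<\delta'<\delta$, choose $j=\lceil n\delta'\rceil$. Chebyshev's inequality gives $\liminf_nK(\delta)\ge ke^{\delta'}$. Letting $\delta'\uparrow\delta$ and applying Fatou's lemma, we obtain
$$\liminf_n\Gamma(t)\ge k(e^t-1).$$
By convexity, $\Gamma(t)\ge t\,\Gamma(1)$ for $t\ge1$. The functions $e^{-\Gamma}$ therefore have a common integrable majorant for large $n$, and
$$\limsup_nP(0)\le\int_0^\infty e^{-k(e^t-1)}dt=e^kE_1(k).$$
By (11), $\liminf_nV(0)/P(0)\ge C$. Theorem 6.1 gives the reverse inequality. □

The economic interpretation is as follows. A firm which knows the difficulty of its problem chooses a completion date. It funds long programs first and shorter ones later, so that all of them mature together. An uninformed firm has no such date to aim at. When research accumulates linearly and the budget rate is fixed, exact knowledge of the difficulty saves at most the fraction $1-1/C$, about 45.5%, of the expected time to the breakthrough. With a rich enough choice of lead times, it can save arbitrarily close to this fraction.
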